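# The Limit of the Proximal Point Algorithm as a Function of Its Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which zero of a maximal monotone operator in a Hilbert space the proximal point algorithm finds when the starting point is fixed and the constant regularization parameter varies. Let $d$ be the distance from the starting point to the solution set, which is assumed nonempty. We prove that a relative change $\delta\le 1/2$ of the parameter moves the limit by at most $2d\sqrt\delta$ in norm, even if the iterates converge only weakly. The exponent $1/2$ is optimal already for a single operator on $\mathbb R^3$. For convex minimization, the optimal dimension-free order is $d\,\delta\sqrt{\ln(1/\delta)}$. Finally, we let the parameter tend to zero, with a starting point in the operator's domain. In finite dimensions, the selected zero tends to the ergodic limit of the associated differential inclusion. In infinite dimensions, it may fail to converge even weakly.

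**Keywords** Monotone operator · Proximal point algorithm · Solution selection · Modulus of continuity · Ergodic limit

## 1 Introduction

When a maximal monotone operator has more than one zero, an algorithm for finding a zero also makes a choice among them. This paper is about how the choice made by the proximal point algorithm depends on its regularization parameter.

The algorithm is due to Martinet [1] and Rockafellar [2]. Brézis and Lions [3] obtained weak convergence and a residual estimate for parameters that are not square summable. Güler [4] found faster rates for convex minimization and showed that strong convergence can fail. Dong [5] sharpened the Brézis–Lions estimate to a little-$o$ estimate for strongly convergent iterates, a restriction that was later removed [6, 7]. Gu and Yang [8] determined the exact worst-case residual for a constant parameter. In [5, Remark 3.1], small parameters are motivated by the wish to follow the associated differential inclusion.

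These results describe the approach to the limit, and they suggest two questions about the limit itself. Let $z_\lambda$ be the weak limit obtained from a fixed starting point with the constant parameter $\lambda$. How regular is the curve $\lambda\mapsto z_\lambda$? And does a small parameter select nearly the same zero as the differential inclusion?

Standard arguments answer only part of this. Comparing two runs step by step bounds $\|z_\lambda-z_\mu\|$ by $|\mu/\lambda-1|$ times the total length of one run, but that length can be infinite. Estimates of Crandall–Liggett type [9] deteriorate as the number of steps grows. Asymptotic equivalence theorems [4, 10, 11] transfer convergence between discrete and continuous systems, but do not identify the limits reached from a common starting point. For convex minimization, the second question has a positive answer by the error estimates of [12], which are uniform in time. For general operators, we know of no earlier proof even that $z_\lambda$ is norm continuous in $\lambda$.

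We show that, for a relative change $\delta$ of the parameter, only the length of the first $\lceil1/\delta\rceil$ steps matters. The proof rests on the monotonicity of the residuals [5, Lemma 2.1]. The resulting moduli are $\sqrt\delta$ for monotone inclusions and $\delta\sqrt{\ln(1/\delta)}$ for convex minimization, and both are optimal as dimension-free bounds. The first is optimal even in $\mathbb R^3$, so strong convergence does not improve it. The second question has a positive answer in finite dimensions and a negative answer in general.

Section 2 collects the required facts and proves three lemmas. Section 3 contains the estimates, their sharpness, and the results on vanishing parameters. Section 4 concludes.

## 2 Preliminary Results

Throughout, $H$ is a real Hilbert space and $A:H\rightrightarrows H$ is maximal monotone, with $Z:=A^{-1}(0)\ne\emptyset$. Operators are identified with their graphs. We write $J_\lambda:=(I+\lambda A)^{-1}$. The proximal point algorithm is
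$$x^{k+1}=J_{\lambda_k}x^k,\qquad k=0,1,\dots,$$
with $\lambda_k>0$. We set $r^k:=x^k-x^{k+1}$ and $d:=\operatorname{dist}(x^0,Z)$.

**Proposition 2.1** *The following statements hold.*

*(i) The sequence $\{\|r^k\|/\lambda_k\}$ is nonincreasing, and $\sum_k\|r^k\|^2\le d^2$. If $\sum_k\lambda_k^2=+\infty$, then $\{x^k\}$ converges weakly to a point of $Z$.*

*(ii) If $\lambda_k\equiv\lambda$, $\mu>0$ and $\delta=|\mu/\lambda-1|$, then*
$$\|J_\mu^nx^0-x^n\|\le\delta\sum_{k<n}\|r^k\|\le\delta d\sqrt n.\tag{1}$$

*(iii) If $\lambda_k\equiv\lambda$ and $A=\partial f$ for a closed proper convex function $f$, then*
$$\sum_k(2k+1)\|r^k\|^2\le d^2.\tag{2}$$

*Proof* These facts are standard. For (i), see [3, 5].

For (ii), note that $x^{k+1}=J_\mu(x^{k+1}+(\mu/\lambda)r^k)$, and that the argument of $J_\mu$ is within $\delta\|r^k\|$ of $x^k$. Now use nonexpansiveness and the Cauchy–Schwarz inequality.

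For (iii), let $f_k:=f(x^k)-\min f$ and $z\in Z$. As in [4], the subgradient inequality gives
$$2\lambda f_{k+1}+\|r^k\|^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2,\qquad \lambda f_{k+1}\ge\sum_{i>k}\|r^i\|^2.$$
Summing over $k$ proves (2). □

Let $z_\lambda(x)$ be the weak limit of $\{J_\lambda^kx\}$, and put $z_\lambda:=z_\lambda(x^0)$. The map $z_\lambda(\cdot)$ is nonexpansive, fixes every point of $Z$, and satisfies $z_\lambda(J_\lambda x)=z_\lambda(x)$.

A *trajectory* is a Lipschitz curve $u$ with $-u'(t)\in A(u(t))$ almost everywhere. Each $x^0\in\operatorname{dom}A$ starts a unique trajectory on $[0,+\infty[$. The distance between two trajectories is nonincreasing, and so is $\operatorname{dist}(0,A(u(t)))$; see [13]. By a theorem of Baillon and Brézis [14], the means $T^{-1}\int_0^Tu(t)\,dt$ converge weakly to a point $z_*\in Z$, called the *ergodic limit*.

Put $t_k:=\sum_{i<k}\lambda_i$. The *polygon* of a run is the piecewise affine curve with $x(t_k)=x^k$. Its *lag* is the function $\sigma(t):=t_{k+1}-t$ on $]t_k,t_{k+1}[$. Thus
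$$-x'(t)\in A\big(x(t)+\sigma(t)x'(t)\big).\tag{3}$$
A trajectory satisfies (3) with lag zero. By Proposition 2.1, the speed $\|x'\|$ of a polygon is nonincreasing. The next computation is in the spirit of [12].

**Lemma 2.1** *Let $x,y$ be polygons or trajectories, with lags $\sigma,\tau$ and speeds $a,b$. Then, almost everywhere,*
$$\frac12\frac{d}{dt}\|x-y\|^2\le(\sigma+\tau)ab-\sigma a^2-\tau b^2.\tag{4}$$
*In particular, if $x$ has constant parameter $\lambda$ and $u$ is a trajectory with $u(0)=x(0)$, then*
$$\|x(t)-u(t)\|^2\le\frac\lambda2\int_0^t\|u'\|^2.\tag{5}$$

*Proof* Monotonicity and (3) give $\langle x'-y',\,x-y+\sigma x'-\tau y'\rangle\le0$, which implies (4). For (5), take $\tau=0$ and use $\sigma(ab-a^2)\le\lambda b^2/4$. □

We shall combine (4) with the second mean value theorem: if $h\ge0$ is bounded and nonincreasing and $\phi$ is integrable, then
$$\int_0^T\phi h=h(0+)\int_0^s\phi\quad\text{for some }s\in[0,T].\tag{6}$$

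**Definition 2.1** A trajectory $u$ is *rigid about* $z\in Z$ on an interval iff $\langle u(s)-z,u(t)-z\rangle$ depends only on $s-t$ there.

Along a rigid trajectory, the algorithm averages just as it does for a linear operator. Let
$$\pi_k(t):=\frac{t^{k-1}e^{-t/\lambda}}{\lambda^k(k-1)!},\qquad k\ge1.$$
This is a probability density on $[0,+\infty[$ with mean $k\lambda$. For fixed $\lambda$, we have $\max\pi_k\to0$.

**Lemma 2.2** *If $u$ is rigid about $z$ on $[0,T]$, then*
$$\Big\|J_\lambda^ku(0)-z-\int_0^T\pi_k(t)\big(u(t)-z\big)\,dt\Big\|\le\frac{k\lambda}{T}\,\|u(0)-z\|.$$

*Proof* Assume $z=0$. Rigidity gives $\langle u'(s),u(t)\rangle+\langle u(s),u'(t)\rangle=0$ at points of differentiability, including $s=t$. Hence the vectors
$$\bar u_k:=\int_0^T\pi_ku,\qquad \bar w_k:=-\int_0^T\pi_ku'$$
are orthogonal. For $(x,w)\in A$, monotonicity gives $\langle w,x\rangle\ge0$ and
$$\langle w,x\rangle-\langle w,u(t)\rangle+\langle u'(t),x\rangle\ge0.$$
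Integrating against $\pi_k$, we obtain $\langle w-\bar w_k,x-\bar u_k\rangle\ge0$. So $(\bar u_k,\bar w_k)\in A$ by maximality.

With $\bar u_0:=u(0)$, integration by parts yields
$$\bar u_k+\lambda\bar w_k=\bar u_{k-1}-\lambda\pi_k(T)u(T).$$
Therefore $\|\bar u_k-J_\lambda\bar u_{k-1}\|\le\lambda\pi_k(T)\|u(0)\|$. The assertion follows because $\sum_{i=1}^k\lambda\pi_i(T)=\int_T^\infty\pi_k\le k\lambda/T$. □

The last lemma is the source of our lower bounds for monotone inclusions. Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $(\xi,\eta)$, and let $S:=\{0\}\times[-2,2]$. Let $\mathcal M$ be the set of maximal monotone operators on $\mathbb R^3$ whose solution sets contain $S$.

**Definition 2.2** A finite monotone set $F\subset\mathbb R^3\times\mathbb R^3$, possibly empty, is *strict* iff $\langle w,x-z\rangle>0$ for all $(x,w)\in F$ and $z\in S$. For a linear map $B$, put $F_B:=\{(x,w+Bx):(x,w)\in F\}$.

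The idea is to let two runs spiral toward $S$ so that their iterates interlace. A very small vertical force can then be placed on the iterates of one run and on none of the other.

**Lemma 2.3** *Let $F$ be strict, $\lambda>0$ and $x^0=(1,0)$. There are $c,C>0$ with the following property. For every sufficiently small $\delta>0$, there exist a linear map $B$ with $\|B\|\le C\sqrt\delta$ and an operator $A\in\mathcal M$ containing $F_B$, such that $z_\lambda,z_{(1+\delta)\lambda}\in S$ and*
$$\|z_\lambda-z_{(1+\delta)\lambda}\|\ge c\sqrt\delta.$$

*Proof* By scaling the operators, we may take $\lambda=1$. Put $\mu:=1+\delta$.

*Step 1. A slow rotation.* By strictness, there is $\rho\in\,]0,1]$ such that every pair $(x,w)$ with
$$x\in Q:=\{(\xi,\eta):|\xi|\le\rho,\ |\eta|\le2\},\qquad\|w\|\le\rho,$$
is monotonically related to $F$. Let $A_1$ be a maximal monotone extension of $F\cup(Q\times\{0\})$. Monotonicity forces $A_1(x)=\{0\}$ in the interior of $Q$.

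Set $\theta:=\rho^2/150$, and define $\omega>0$, $\zeta$ and $B$ by
$$\delta=\theta\omega^2,\qquad1+\zeta=e^{\omega^2+i\omega},\qquad B(\xi,\eta)=(\zeta\xi,0).$$
All estimates below are for sufficiently small $\omega$. We have $\|B\|=O(\omega)$ and $\operatorname{Re}\zeta\ge\omega^2/3$. So $A_2:=A_1+B$ belongs to $\mathcal M$, contains $F_B$, and satisfies
$$\langle w-w',x-x'\rangle\ge\tfrac13\omega^2|\xi-\xi'|^2\qquad\text{for }(x,w),(x',w')\in A_2.\tag{7}$$

Let $x^k=(\xi_k,\eta_k)$ and $\tilde x^k=(\tilde\xi_k,\tilde\eta_k)$ be the runs for $A_2$ with parameters $1$ and $\mu$. Both stay in the unit ball. If $|\xi_k|<\rho$, then
$$x^{k-1}=\big((1+\zeta)\xi_k,\eta_k\big),\qquad x^{k+1}=\big(\xi_k/(1+\zeta),\eta_k\big).\tag{8}$$
The same holds for the second run, with $1+\mu\zeta$ in place of $1+\zeta$.

By (7), $\|x^{k}\|^2\le\|x^{k-1}\|^2-\frac23\omega^2|\xi_{k}|^2$. Hence the first index $n$ with $|\xi_n|<\rho/2$ satisfies $n\le1+6(\rho\omega)^{-2}$. Let $N:=\lceil\omega^{-2}\rceil$, so that $n+N\le9(\rho\omega)^{-2}$. From (1) and (8), for $n\le k\le n+N$,
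$$\|x^k-\tilde x^k\|\le\frac{\rho\omega}{50},\qquad\frac\rho6\le|\xi_k|<\frac\rho2,\qquad\frac\rho7\le|\tilde\xi_k|<\rho.\tag{9}$$
In the region $|\xi|<\rho$, the two runs have constant heights $\eta_*$ and $\tilde\eta_*$. They converge to $(0,\eta_*)$ and $(0,\tilde\eta_*)$.

*Step 2. Separation of the iterates.* We have
$$\log\frac{1+\mu\zeta}{1+\zeta}=i\theta\omega^3+O(\omega^4).\tag{10}$$
Let $q$ be $1+\zeta$ or $1+\mu\zeta$, and let $j\ne0$ be an integer. If $|j|\le1/\omega$, then $\omega/2\le|\arg q^j|\le2$. Otherwise, $|\ln|q^j||\ge\omega/2$. In both cases,
$$|q^j-1|\ge\omega/3.$$
Together with (8) and (9), this gives
$$|\xi_k-\xi_j|\ge\frac{\rho\omega}{50},\qquad|\xi_k-\tilde\xi_j|\ge\frac{\rho\omega}{50}\qquad(n<k\le n+N,\ j\ne k).$$
For iterates outside the region $|\xi|<\rho$, these bounds follow directly from (9).

It remains to separate $\xi_k$ from $\tilde\xi_k$. By (9) and (10), the numbers $\arg(\xi_k/\tilde\xi_k)$, $n<k\le n+N$, form an arithmetic progression with difference $(1+o(1))\theta\omega^3$. Their absolute values are therefore at least $\theta\omega/8$ on a set $W$ of at least $N/2$ indices. Put
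$$s:=\rho\theta\omega/50.$$
For $k\in W$, the point $\xi_k$ is at distance at least $s$ from the horizontal component of every other iterate of either run.

*Step 3. Lifting one run.* The number $s$ is a fixed multiple of $\sqrt\delta$. If $|\eta_*-\tilde\eta_*|\ge s/8$, take $A=A_2$. Otherwise, let $e:=(0,1)$ and
$$\beta:=\frac{s}{4|W|}\le\frac{s\omega^2}2,\qquad\hat x^k:=x^k+\beta\,\big|W\cap[0,k]\big|\,e.$$
Let $G$ consist of $F_B$, $S\times\{0\}$, and the pairs
$$(\hat x^k,\hat x^{k-1}-\hat x^k),\qquad\big(\tilde x^k,(\tilde x^{k-1}-\tilde x^k)/\mu\big),\qquad k\ge1.$$
The lifted points remain in $Q$. Hence all pairs of $G$ belong to $A_2$, except for $(\hat x^k,B\hat x^k-\beta e)$ with $k\in W$.

These exceptional pairs are monotonically related to $F_B$, by the choice of $\rho$ and the monotonicity of $B$. By (7), the monotonicity expression between an exceptional pair and any remaining pair of $G$ is at least
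$$\tfrac13\omega^2|\Delta\xi|^2-\beta|\Delta\eta|,$$
where $(\Delta\xi,\Delta\eta)$ is the difference of the base points. There are two cases.

- If the other base point lies in $S$ or has $|\xi|\ge\rho$, then $|\Delta\xi|\ge\rho/6$ and $|\Delta\eta|\le4$. The expression is positive because $\beta=O(\omega^3)$.
- Otherwise, $|\Delta\xi|\ge s$ and $|\Delta\eta|\le s/2$. The expression is at least $\omega^2s^2/12$.

Thus $G$ is monotone. For any maximal monotone extension $A$ of $G$, the two runs are $\{\hat x^k\}$ and $\{\tilde x^k\}$. Their limits $(0,\eta_*+s/4)$ and $(0,\tilde\eta_*)$ lie in $S$ and are at least $s/8$ apart. □

## 3 Main Results

Our first estimate covers constant parameters as well as the decreasing sequences discussed in [5, Remark 3.1].

**Theorem 3.1** *Let $\{\lambda_k\}$ be nonincreasing with $\sum_k\lambda_k^2=+\infty$, and let $c\ge1$. The weak limits $z$ and $z'$ obtained from $x^0$ with the parameters $\{\lambda_k\}$ and $\{c\lambda_k\}$ satisfy*
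$$\|z-z'\|^2\le\tfrac12(c^2-1)\,d^2.$$
*In particular, for constant parameters with $\delta=|\mu/\lambda-1|\le1/2$,*
$$\|z_\lambda-z_\mu\|\le2d\sqrt\delta.\tag{11}$$

*Proof* Apply Lemma 2.1 to the two polygons. Since $2ab\le a^2+b^2$,
$$\|x(T)-y(T)\|^2\le\int_0^T(\tau-\sigma)(a^2-b^2).$$
Let $\Sigma(t):=\int_0^t\sigma$, so that $\int_0^t\tau=c^2\Sigma(t/c)$. For $t=t_k+s$ with $0<s<\lambda_k$, the monotonicity of the parameters gives
$$2\Sigma(t)\ge t_k\lambda_k+2\lambda_ks-s^2\ge t\sigma(t).$$
Hence $\Sigma(t)/t^2$ is nonincreasing, and
$$\Sigma(t)\le c^2\Sigma(t/c)\le c^2\Sigma(t).$$
Thus both $\tau-\sigma$ and $c^2\sigma-\tau$ have nonnegative integrals over every interval $[0,t]$. As the speeds are nonincreasing, (6) yields
$$\int_0^T(\tau-\sigma)b^2\ge0,\qquad\int_0^T(\tau-\sigma)a^2\le(c^2-1)\int_0^T\sigma a^2\le\frac{c^2-1}2\sum_k\|r^k\|^2.$$
Let $T\to+\infty$ and use the weak lower semicontinuity of the norm. For (11), take $c=\max\{\mu/\lambda,\lambda/\mu\}$, which satisfies $(c^2-1)/2\le3\delta$. □

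For constant parameters, we can be more precise. The next theorem says that the step-by-step bound (1) essentially stops growing after $1/\delta$ steps.

**Theorem 3.2** *Let $0<\delta=|\mu/\lambda-1|\le1/2$, and let $\{r^k\}$ be the steps of the run with parameter $\lambda$. Then*
$$\|z_\lambda-z_\mu\|\le\delta\Big(d+2\sum_{k<\lceil1/\delta\rceil}\|r^k\|\Big).\tag{12}$$
*Consequently, for fixed $A$, $x^0$ and $\lambda$, we have $\|z_\lambda-z_\mu\|=o(\sqrt\delta)$ as $\mu\to\lambda$. If $A=\partial f$ for a closed proper convex $f$, then*
$$\|z_\lambda-z_\mu\|\le5d\,\delta\sqrt{\ln(1/\delta)},\tag{13}$$
*and the left-hand side is $o\big(\delta\sqrt{\ln(1/\delta)}\big)$ for fixed $f$, $x^0$ and $\lambda$.*

*Proof* Let $n:=\lceil1/\delta\rceil$ and $L:=\sum_{k<n}\|r^k\|$. By (1),
$$\|z_\mu(x^0)-z_\mu(x^n)\|\le\delta L.\tag{14}$$
Now start two polygons at $x^n$, with parameters $\lambda$ and $\mu$. By Proposition 2.1(i), their speeds $a,b$ are nonincreasing and at most $V:=\|r^{n-1}\|/\lambda$.

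The function $t\mapsto\int_0^t(\sigma-\lambda/2)$ takes values in $[0,\lambda^2/8]$. Likewise, $\int_0^t(\tau-\mu/2)\in[0,\mu^2/8]$. Integrate (4) and apply (6) with $h=ab$, $a^2$ and $b^2$. This gives
$$\begin{aligned}\|x(T)-y(T)\|^2&\le\int_0^T\big[(\lambda+\mu)ab-\lambda a^2-\mu b^2\big]+\frac{\lambda^2+\mu^2}4V^2\\&\le\frac{(\mu-\lambda)^2}{4\mu}\int_0^Ta^2+\frac{\lambda^2+\mu^2}4V^2\\&\le\delta^2d^2+\|r^{n-1}\|^2.\end{aligned}$$
The second line follows by maximizing over $b$, and the third from $\int_0^\infty a^2\le d^2/\lambda$. Since $\|r^{n-1}\|\le L/n\le\delta L$, letting $T\to+\infty$ gives
$$\|z_\lambda(x^n)-z_\mu(x^n)\|\le\delta d+\delta L.$$
Together with (14), this proves (12).

For subdifferentials, (2) and the Cauchy–Schwarz inequality give $L^2\le d^2\big(1+\frac12\ln(2n-1)\big)$. This implies (13), because $2n-1\le2.5/\delta$ and $\delta\le1/2$.

Finally, apply the Cauchy–Schwarz inequality only to the terms of $L$ beyond a large fixed index. The convergence of $\sum_k\|r^k\|^2$ gives $L=o(\sqrt n)$, and (2) gives $L=o(\sqrt{\ln n})$. □

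We next show that (11) and the little-$o$ statement for monotone operators are sharp. Equip $\mathcal M$ with the topology of pointwise convergence of $J_1$. The resolvents of its members are exactly the firmly nonexpansive maps that fix each point of $S$. So $\mathcal M$ is compact and metrizable by the Arzelà–Ascoli theorem. This topology is that of graphical convergence, and $J_\lambda x$ depends continuously on $A$ for all $\lambda$ and $x$ [15, Theorem 12.32].

**Theorem 3.3** *Let $H=\mathbb C\times\mathbb R=\mathbb R^3$ and $x^0=(1,0)$, so that $d\le1$ for every $A\in\mathcal M$.*

*(i) There is $c>0$ such that, for every sufficiently small $\delta>0$, some $A\in\mathcal M$ satisfies $\|z_1-z_{1+\delta}\|\ge c\sqrt\delta$.*

*(ii) Let $\varphi$ be a positive function with $\varphi(t)=o(\sqrt t)$ as $t\downarrow0$. For all $A$ in a dense $G_\delta$ subset of $\mathcal M$, and for every nonempty open interval $D\subset\,]0,+\infty[$,*
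$$\sup_{\lambda,\mu\in D,\ \lambda\ne\mu}\frac{\|z_\lambda-z_\mu\|}{\varphi(|\lambda-\mu|)}=+\infty.$$
*In particular, for a generic $A\in\mathcal M$, the curve $\lambda\mapsto z_\lambda$ is not Hölder continuous with any exponent greater than $1/2$ on any interval.*

*Proof* Part (i) is Lemma 2.3 with $F=\emptyset$.

For (ii), fix $D$ with rational endpoints and an integer $m\ge1$. Let $\mathcal U_{D,m}$ be the set of $A\in\mathcal M$ such that
$$\|z-z'\|-\|J_\lambda^kx^0-z\|-\|J_\mu^kx^0-z'\|>m\,\varphi(|\lambda-\mu|)$$
for some $k$, some $z,z'\in S$, and some distinct $\lambda,\mu\in D$. This set is open. Since distances to zeros do not increase along a run, its members satisfy $\|z_\lambda-z_\mu\|>m\,\varphi(|\lambda-\mu|)$. By Baire's theorem, it suffices to prove that $\mathcal U_{D,m}$ is dense.

Let $\mathcal O\subset\mathcal M$ be open and nonempty, and let $J$ be the resolvent $J_1$ of one of its members. For small $t>0$, the firmly nonexpansive map
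$$R:=(1-2t)J+tI+tP_S$$
is also the resolvent of a member of $\mathcal O$. Here $P_S$ is the projection onto $S$. For $p\notin S$ and $z\in S$, the strictly concave function $y\mapsto\langle p-y,y-z\rangle$ is nonnegative at $Jp$, $p$ and $P_Sp$. Since $p\ne P_Sp$, it is positive at $Rp$.

Choose finitely many points $p_i\notin S$ such that every $A\in\mathcal M$ whose resolvent is sufficiently close to $R$ at these points belongs to $\mathcal O$. The set $F:=\{(Rp_i,p_i-Rp_i)\}$ is strict. If $A\supset F_B$, then
$$\|(I+A)^{-1}p_i-Rp_i\|\le\|B\|\,\|Rp_i\|.$$
Apply Lemma 2.3 with any $\lambda\in D$. For small $\delta$, the resulting operator lies in $\mathcal O$, and $c\sqrt\delta>m\,\varphi(\lambda\delta)$. Its two runs converge to points of $S$, so it also lies in $\mathcal U_{D,m}$.

For the last assertion, take $\varphi(t)=\sqrt t/(1+|\ln t|)$. □

The logarithm in (13) is also necessary. We start from a quadratic with geometrically spaced eigenvalues, a known source of long descent paths [16]. We then interpolate two runs by a maximum of affine functions, as is customary in performance estimation [17].

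**Theorem 3.4** *There is $c>0$ such that, for every sufficiently small $\delta>0$, there are a polyhedral convex function in dimension $O(\ln(1/\delta))$ and a starting point with $d\le1$ for which*
$$\|z_1-z_{1+\delta}\|\ge c\,\delta\sqrt{\ln(1/\delta)}.$$

*Proof* Below, $c$ and $C$ denote positive absolute constants. Let $n:=\lfloor\frac14\log_2(1/\delta)\rfloor$ and $N:=2^n$, so that $\delta\le N^{-4}$. On $\mathbb R^{n+1}$, consider
$$q(x):=\frac12\sum_{i=0}^n2^{-i}x_i^2,\qquad x^0:=\frac{(1,\dots,1)}{\sqrt{n+1}}.$$
Let $\{x^k\}$ be the run for $q$ with parameter $1$. The vector $g^k:=x^{k-1}-x^k=\nabla q(x^k)$ has coordinates $2^{-i}(1+2^{-i})^{-k}/\sqrt{n+1}$. For $1\le k\le N$,
$$\frac c{k\sqrt n}\le\|g^k\|\le\frac C{k\sqrt n},\qquad\|g^k-g^{k+1}\|\le\frac C{k^2\sqrt n}.\tag{15}$$
The lower bound comes from the coordinate $i=\lceil\log_2k\rceil$. The upper bounds follow by dyadic summation from $(1+2^{-i})^{-k}\le\exp(-k2^{-i-1})$.

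Let $\theta_k$ be the angle between $g^k$ and $g^{k+1}$. By (15), $\sin\theta_k\le C/k$. Also $\cos\theta_k\ge1/2$, since $g^k/2\le g^{k+1}\le g^k$ coordinatewise. Hence $\prod_{k<N}\cos\theta_k\ge c$.

Adjoin a unit vector $e$ orthogonal to $\mathbb R^{n+1}$, and put
$$v_k:=\frac{g^k}{\|g^k\|}\quad(1\le k\le N-2),\qquad v_{N-1}:=\frac{v_{N-2}+e}{\sqrt2},\qquad v_N:=e.$$
Starting from $h_0=0$, $v_0=0$ and $y^0=x^0$, define
$$h_k:=h_{k-1}\langle v_{k-1},v_k\rangle+\delta\langle g^k,v_k\rangle,\qquad y^k:=x^k-h_kv_k,\qquad\tilde g^k:=\frac{y^{k-1}-y^k}{1+\delta}.$$
The recursion ensures that $\langle\tilde g^k-g^k,v_k\rangle=0$. Moreover, (15) gives
$$h_N\ge\frac{h_{N-2}}2\ge c\,\delta\sqrt n,\qquad\|y^k-x^k\|+\|\tilde g^k-g^k\|\le C\delta\sqrt n.\tag{16}$$

The affine functions
$$l_k(x):=q(x^k)+\langle g^k,x-x^k\rangle,\qquad\tilde l_k(x):=q(x^k)+\langle\tilde g^k,x-x^k\rangle$$
agree at both $x^k$ and $y^k$. Let $f$ be the maximum of the constant $q(x^N)$ and of all $l_k,\tilde l_k$ with $1\le k\le N$. For $j\ne k$,
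$$l_k(x^k)-l_j(x^k)=q(x^k-x^j)\ge\frac{\|g^N\|^2}{2N}\ge\frac c{nN^3}.$$
For $k<N$, we also have $q(x^k)-q(x^N)\ge\|g^N\|^2$. By (16), replacing $x^k$ by $y^k$, or $l_j$ by $\tilde l_j$, changes these gaps by at most $C\sqrt n\,N^{-4}$. So, for large $n$, both $l_k$ and $\tilde l_k$ are active at $x^k$ and at $y^k$.

It follows that $g^k\in\partial f(x^k)$ and $\tilde g^k\in\partial f(y^k)$. Thus, up to index $N$, the sequences $\{x^k\}$ and $\{y^k\}$ are the runs for $f$ with parameters $1$ and $1+\delta$. Since $\langle g^N,e\rangle=0$,
$$f(y^N)=f(x^N)=q(x^N)=\min f.$$
Both runs therefore stop there, at distance $h_N$ from each other. Finally, $d\le\|x^0-x^N\|\le1$. □

*Remark 3.1* The dimension in Theorem 3.4 has to grow. For a finite convex function on $\mathbb R^n$, a run has length at most $C_nd$, where $C_n$ depends only on $n$ [18]. So (1) gives $\|z_\lambda-z_\mu\|\le C_nd\,\delta$. Theorem 3.3 shows that no such bound holds for monotone operators on $\mathbb R^3$.

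We now let the parameter tend to zero. The positive part of the next theorem uses the isometric behavior of the flow on its limit sets, which goes back to Dafermos and Slemrod [19]. The negative part uses a decelerating curve of translates in $L^2(\mathbb R)$. Bauschke and Tung [20] used such a curve to construct weakly but not strongly convergent iterations.

**Theorem 3.5** *Let $x^0\in\operatorname{dom}A$, let $u$ be its trajectory, and let $z_*$ be the ergodic limit.*

*(i) If $u(t)$ has a strong cluster point as $t\to+\infty$, then $\|z_\lambda-z_*\|\to0$ as $\lambda\downarrow0$.*

*(ii) In a separable infinite-dimensional space, there exist $A$ and $x^0$ such that $u(t)$ converges weakly, but $z_\lambda$ has no weak limit as $\lambda\downarrow0$.*

*Proof* (i) Suppose that $u(s_n)\to y$, where $s_n\to+\infty$. Since $\operatorname{dist}(0,A(u(s_n)))$ is bounded, $y\in\operatorname{dom}A$. Its trajectory is $v(t)=\lim_nu(s_n+t)$.

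For $z\in Z$ and $h\ge0$, the functions $\|u(t)-z\|$ and $\|u(t+h)-u(t)\|$ are nonincreasing, so they converge. Hence $v$ is rigid about every zero. By polarization, $\langle u(t)-z_*,z-z_*\rangle$ also converges. Its means tend to zero, so
$$\langle v(t)-z_*,z-z_*\rangle=0\qquad(t\ge0,\ z\in Z).$$
Letting $T\to+\infty$ in Lemma 2.2 gives $J_\lambda^ky=\int_0^\infty\pi_kv$. Taking $z=z_\lambda(y)$ above, we conclude that $z_\lambda(y)=z_*$ for every $\lambda$.

By (5), $J_\lambda^{\lfloor t/\lambda\rfloor}x^0\to u(t)$ as $\lambda\downarrow0$. Nonexpansiveness of $z_\lambda(\cdot)$ now gives
$$\limsup_{\lambda\downarrow0}\|z_\lambda-z_*\|\le\|u(t)-y\|$$
for every $t$. Take $t=s_n$ and let $n\to+\infty$.

(ii) *Step 1. Two moving bumps.* Let $g_p(s):=\sqrt3\max\{1-2|s-p|,0\}$, a unit vector in $L^2(\mathbb R)$. Then $\langle g_p,g_q\rangle=K(p-q)$, where $K$ is even and
$$K(r)=\begin{cases}1-6r^2+6r^3,&0\le r\le1/2,\\2(1-r)^3,&1/2\le r\le1,\\0,&r\ge1.\end{cases}$$
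In Step 3 we choose times $0=a_1<b_1<a_2<b_2<\cdots$ and speeds $1=\omega_1>\omega_2>\cdots>0$, with $a_{j+1}\ge b_j+3/\omega_{j+1}$. Define $p,q$ by $p(0)=q(0)=0$ and
$$(p',q')=\begin{cases}(\omega_j,\omega_{j+1})&\text{on }[a_j,b_j[,\\(\omega_{j+1},\omega_{j+1})&\text{on }[b_j,a_{j+1}[.\end{cases}$$
Derivatives are taken from the right. In $H:=L^2(\mathbb R)\times L^2(\mathbb R)\times\mathbb R$, put
$$U(t):=(g_{p(t)},0,0),\quad V(t):=(0,g_{q(t)},0),\quad u:=U+V,\quad e:=(0,0,1).$$
Since $p(t),q(t)\to+\infty$, the curve $u$ converges weakly to $0$.

For $\alpha,\tilde\alpha\ge0$,
$$\langle-\alpha U'(t)+\tilde\alpha U'(s),\,\alpha U(t)-\tilde\alpha U(s)\rangle=\alpha\tilde\alpha\,\big(p'(t)-p'(s)\big)K'\big(p(t)-p(s)\big)\ge0,$$
because $p'$ is nonincreasing and $K'\le0$ on $[0,+\infty[$. The same holds for $V$. So the pairs
$$\big(\alpha U(t)+\beta V(t),\,-\alpha U'(t)-\beta V'(t)\big),\qquad\alpha,\beta,t\ge0,$$
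form a monotone set $G_0$.

*Step 2. Exits to different zeros.* Put $h:=(V-U)/2$ and
$$c_j:=b_j+\frac1{\omega_{j+1}},\qquad h_j:=h(c_j),\qquad v_j:=h\Big(c_j+\frac1{2\omega_{j+1}}\Big)-h_j+(-1)^je.$$
The difference $p-q$ is constant on $[b_j,a_{j+1}]$, and $K$ vanishes outside $]-1,1[$. Hence $h_j$ and $v_j$ are orthogonal to every $u(t)$, and to $V(t)$ for $t\notin\,]b_j,a_{j+1}[$. Let $E_j(\theta):=h_j+\theta v_j$ for $0\le\theta\le1/8$. Then
$$\langle v_j,E_j(\theta)\rangle=-\frac38+\frac74\theta\le-\frac5{32},\qquad|\langle v_j,E_i(\theta)\rangle|\le\frac18\quad(i\ne j).\tag{17}$$
Let $G$ consist of the following pairs, with $\alpha\in[0,1]$ and $j\ge1$:

- (a) $(\alpha u(t),-\alpha u'(t))$ for $t\ge0$;
- (b) $(V(t),-V'(t))$ for $t\in[a_j,c_j]$;
- (c) $(\alpha u(t)+E_j(\theta),\,-\alpha u'(t)-\kappa v_j)$ for $t\ge0$, where either $\kappa=\omega_{j+1}/4$, or $\theta=1/8$ and $\kappa=0$.

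We claim that $G$ is monotone. Each monotonicity expression is one for $G_0$ plus a remainder, which vanishes unless a pair of type (c) is involved. Fix such a pair, with index $j$.

Against a pair of type (a), or of type (b) with another index, the remainder is $-\kappa\langle v_j,E_j(\theta)\rangle\ge0$. Against a pair of type (c) with the same index, it is $-(\kappa-\tilde\kappa)(\theta-\tilde\theta)\|v_j\|^2\ge0$. Against a pair of type (c) with index $i\ne j$, it is
$$-\kappa\langle v_j,E_j(\theta)-E_i(\tilde\theta)\rangle-\tilde\kappa\langle v_i,E_i(\tilde\theta)-E_j(\theta)\rangle,$$
which is nonnegative by (17).

There remains a pair of type (b) at a time $s\in[a_j,c_j]$. With $r:=q(c_j)-q(s)\ge0$, the remainder is $\omega_{j+1}\Phi-\kappa\Psi$, where
$$\Phi=\tfrac12\big[(1-\theta)|K'(r)|+\theta|K'(r+\tfrac12)|\big],\qquad\Psi=-\tfrac38+\tfrac74\theta+\tfrac12\big[K(r)-K(r+\tfrac12)\big].$$
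If $r\ge1/2$, then $\Psi<0$. If $r\le1/2$, the formula for $K$ gives
$$\Phi\ge\tfrac{15}{16}r+\tfrac34\theta,\qquad\Psi\le\tfrac34r+\tfrac74\theta.$$
Since $\kappa\le\omega_{j+1}/4$, the claim follows.

Let $A$ be a maximal monotone extension of $G$, and let $x^0:=u(0)$. The points $0$ and $z^j:=E_j(1/8)$ are zeros of $A$. The curve $u$ is a trajectory, and so is
$$Y_j(t):=\begin{cases}V(t),&b_j\le t\le c_j,\\ \frac12u(t)+E_j\big(\min\{\omega_{j+1}(t-c_j)/4,\,1/8\}\big),&t\ge c_j.\end{cases}$$
Moreover, $u$ is rigid about $0$ on $[a_j,b_j]$. On $[b_j+3/(2\omega_{j+1}),a_{j+1}]$, we have $Y_j=u/2+z^j$, which is rigid about $z^j$.

*Step 3. Choice of the parameters.* For all $\omega,T>0$ and $p_0\in\mathbb R$, the bounds $0\le K\le1$ and the support of $K$ give
$$\Big\|\int_0^T\pi_k(t)\,g_{p_0+\omega t}\,dt\Big\|^2\le\frac2\omega\max\pi_k.\tag{18}$$
Suppose that the construction is fixed up to time $a_j$ and that $\omega_j$ is given. We make the following choices, none of which depends on the extension $A$. Error terms refer to $j\to+\infty$.

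First, choose $\mu_j\in\,]0,1/j]$ with $a_j/\mu_j$ an integer. By (5), we can take it so small that the run with constant parameter $\mu_j$ is within $1/j$ of $u(a_j)$ at time $a_j$.

Second, with $\lambda=\mu_j$, choose $k$ so that the right-hand side of (18) is at most $j^{-2}$ for $\omega=\omega_j$. Choose $b_j$ with $k\mu_j/(b_j-a_j)\le1/j$. Then choose $\omega_{j+1}<\omega_j$ with $\omega_{j+1}(b_j-a_j)\le1/j$. In Lemma 2.2, the average of $U$ is now small, while $V$ hardly moves. Hence
$$\|J_{\mu_j}^ku(a_j)-V(b_j)\|=O(1/j).$$

Third, follow $Y_j$ from $V(b_j)$ for $\lceil3/(2\omega_{j+1}\mu_j)\rceil$ steps. Its speed is $O(\omega_{j+1})$, so the squared error in (5) is $O(\mu_j\omega_{j+1})=O(1/j)$. This reaches the rigid part of $Y_j$.

Finally, choose $a_{j+1}\ge b_j+3/\omega_{j+1}$ so large that Lemma 2.2 and (18) bring the run from that point of $Y_j$ to within $1/j$ of $z^j$.

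By nonexpansiveness, the four errors add up. So some iterate of the run from $x^0$ is within $o(1)$ of the zero $z^j$, and therefore $\|z_{\mu_j}-z^j\|\to0$. Consequently,
$$\langle z_{\mu_j},e\rangle=\frac{(-1)^j}8+o(1),$$
although $\mu_j\to0$. □

*Remark 3.2* Averaging (5) gives $\|z_\lambda-z_*\|^2\le\frac\lambda2\int_0^\infty\|u'\|^2$. For $A=\partial f$, the integral is at most $f(x^0)-\min f$. So the behavior in Theorem 3.5(ii) cannot occur in convex minimization, as also follows from [12].

It is classical that $J_\lambda x^0$ converges to the projection $P_Zx^0$ as $\lambda\to+\infty$. Since $\|z_\lambda-P_Zx^0\|\le\|J_\lambda x^0-P_Zx^0\|$, the same holds for $z_\lambda$. This gives a description of the whole curve in finite dimensions.

**Corollary 3.1** *In $\mathbb R^n$, for $x^0\in\operatorname{dom}A$, the map $\lambda\mapsto z_\lambda$ extends to a continuous path in $Z$, parametrized by $[0,+\infty]$, from the ergodic limit $z_*$ to the projection $P_Zx^0$. On $]0,+\infty[$ it is locally Hölder continuous with exponent $1/2$. For $n\ge3$, this exponent cannot be increased in general.*

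*Proof* Only the last assertion needs comment. Take $A$ from Theorem 3.3(ii), and add zero components if $n>3$. To ensure that $x^0\in\operatorname{dom}A$, choose $A$ sufficiently close in $\mathcal M$ to the zero operator. Then $J_1$ moves each point of the closed unit ball about $x^0$ by at most $1$. By Brouwer's theorem, $p\mapsto x^0+p-J_1p$ has a fixed point in that ball, so $x^0$ lies in the range of $J_1$. □

## 4 Conclusions

The zero selected by the proximal point algorithm depends norm continuously on a constant regularization parameter, whether or not the iterates converge strongly. The optimal dimension-free moduli are $\sqrt\delta$ for monotone inclusions and $\delta\sqrt{\ln(1/\delta)}$ for convex minimization. For starting points in the domain, small parameters recover the ergodic limit of the differential inclusion in finite dimensions, but they need not do so in infinite dimensions.

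We have not determined the best constants, or the optimal modulus for monotone operators in the plane. It would also be useful to know for which nonmonotone parameter sequences an estimate like Theorem 3.1 holds.
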